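\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{Uniqueness and non-uniqueness of strongly regular solutions to stochastic Riccati equations with a jump and regime switching}
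\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the matrix-valued stochastic Riccati equations of a linear-quadratic problem with bounded random coefficients, indefinite weights, regime switching, and a jump at a random horizon. Solutions are required to be bounded and strongly regular: $\widetilde R+\sum_jD_j'PD_j$ is uniformly positive, where $\widetilde R$ is the control weight plus a contribution of the jump. Suppose that $\widetilde R$ and $D_j$ are constant and that the set $\{P:\widetilde R+\sum_jD_j'PD_j>0\}$ is not empty. We prove that uniqueness holds for all choices of the remaining data if and only if this set is a translate of the cone of matrices that are positive definite on the span of the ranges of the $D_j$. The same condition decides whether every such solution gives the optimal value and feedback. It is automatic when the state or the Brownian motion is one-dimensional, and it remains sufficient for random $\widetilde R,D_j$ of vanishing mean oscillation. Two explicit examples show that uniform convexity of the cost does not imply uniqueness. One is scalar and only its terminal weight is random; in the other, all data are constant. We also answer the uniqueness questions left open by Hu, Shi and Xu.

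\medskip
\textbf{Key words}. Stochastic Riccati equation, uniqueness, indefinite linear-quadratic control, random horizon, regime switching

\section{Introduction}
Since Wonham \cite{Wo} and Bismut \cite{Bi}, stochastic linear-quadratic (LQ) problems have been solved in two steps. One finds a solution $P$ of a Riccati equation, and then reads off the optimal value and an optimal feedback. With random coefficients the equation is a backward stochastic differential equation (BSDE), called the stochastic Riccati equation (SRE). Under the standard positivity assumptions it has exactly one nonnegative solution, by Tang \cite{Ta} for Brownian noise and by Zhang, Dong and Meng \cite{ZDM} in the presence of jumps.

Chen, Li and Zhou \cite{CLZ} discovered that the weights need not be positive. Positivity of $P$ is then replaced by \emph{strong regularity}, the uniform positivity of the matrix that the equation inverts. For deterministic coefficients, Sun, Li and Yong \cite{SLY} proved that the Riccati ordinary differential equation has a strongly regular solution exactly when the cost is uniformly convex. For random coefficients and one Brownian motion, Sun, Xiong and Yong \cite{SXY} constructed a strongly regular solution from uniform convexity; see \cite{WLXZ} for regime switching.

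Uniqueness is less well understood. Unique solvability is stated in \cite{SXY}, but the recent results with jumps, due to Ding, Wen, Xiong and Zhang \cite{DWXZ} and Ma, Liu and Meng \cite{MLM}, are more restricted. They give a maximal strongly regular solution, which is unique among those whose feedback generates admissible controls. On a random horizon, Hu, Shi and Xu \cite{HSX} extended the model of Kharroubi, Lim and Ngoupeyou \cite{KLN}, solved a system of scalar SREs with a jump in three cases, and left its uniqueness open. The question matters because the second step above depends on it: having found a strongly regular solution, can one conclude that it solves the control problem?

We show that the answer depends on the shape of the set
\[
\cL=\Big\{P:\ \widetilde R+\sum_jD_j'PD_j>0\Big\}.
\]
Here $D_j$ is the coefficient of the control in the $j$th Brownian term, and $\widetilde R$ is the effective control weight of \cite{HSX}, which includes the cost of the jump. We call $(\widetilde R,D)$ \emph{conical} if membership of $\cL$ amounts to a single lower bound $P>P_*$ on the span of the ranges of the $D_j$. All data are bounded, and the random horizon satisfies the immersion and bounded intensity assumptions of \cite{HSX}. The results are as follows.
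\begin{itemize}
\item Let $(\widetilde R,D)$ be constant, with $\cL\ne\emptyset$. Strongly regular solutions are unique for all remaining data if and only if $(\widetilde R,D)$ is conical. Otherwise some data admit infinitely many of them (Theorem \ref{main}). This holds in all dimensions.
\item Let $(\widetilde R,D)$ be random, conical, and of vanishing mean oscillation (VMO) in each regime. Then a strongly regular solution is unique, solves the control problem, and forces the cost to be uniformly convex (Theorem \ref{suff}). No sign or convexity assumption is made. Every pair is conical if the state or the Brownian motion is one-dimensional.
\item Neither the cone condition nor the VMO condition can be replaced by uniform convexity (Theorem \ref{examples}). Thus the admissibility restriction in \cite{DWXZ} cannot be removed, and it is needed already in the Brownian model of \cite{SXY}. Our first example uses the mechanism behind Singular Case II of \cite{HSX}: the jump turns a terminal weight into a control weight.
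\item The solutions constructed in \cite{HSX} are unique in the classes considered there, and so is the solution of the linear system used there for hedging (Corollary \ref{definite} and Theorem \ref{hedge}).
\end{itemize}
We do not prove a general existence theorem, and we prove necessity of the cone condition only for constant $(\widetilde R,D)$.

The positive results subtract a quadratic form from the cost, as do the subsolutions of Du \cite{Du} and the relaxed compensators of Li, Wu and Yu \cite{LWY}. The cone condition provides such a form below any given solution. For necessity we build a self-similar solution whose return map is unstable; a step of this construction uses a fixed point argument in the manner of Tevzadze \cite{Te}. Multiple solutions of a Riccati BSDE were found by Jeanblanc, Mania, Santacroce and Schweizer \cite{JMSS}, but without uniform positivity. Our second example uses a rotation, as does \'Emery's example for linear systems (see \cite{JZ}).

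Section 2 sets up the problem. Sections 3 and 4 prove sufficiency and necessity. Section 5 contains the examples, and Section 6 treats mean-variance hedging. The matrix lemma behind the criterion is in the Appendix.

\section{Problem formulation}
Let $W=(W^1,\dots,W^n)'$ be a Brownian motion with augmented filtration $\mathbb F=(\cF_t)$. Let $\tau$ be a random time with values in $(0,\infty]$, and $\mathbb G$ the progressive enlargement of $\mathbb F$ by $\tau$. Let $\alpha$ be a Markov chain on $\cM=\{1,\dots,\ell\}$, independent of $(W,\tau)$, with generator $(q_{ik})$ and an initial state that we may choose. The usual filtration generated by $\mathbb G$ and $\alpha$ is $\mathbb H=(\cH_t)$. Fix $T>0$ and put $\vartheta=T\wedge\tau$. We write $\Sd$ for the symmetric $d\times d$ matrices and $|\cdot|$ for the Euclidean norm. Constants denoted by $c$ may change from line to line.

\begin{assumption}
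Every $\mathbb F$-martingale is a $\mathbb G$-martingale. For some bounded $\mathbb F$-predictable $\lambda\ge0$, the process $M_t=\one_{\tau\le t}-\int_0^{t\wedge\tau}\lambda_sds$ is a $\mathbb G$-martingale.
\end{assumption}
By independence, these martingales are also $\mathbb H$-martingales. The case $\lambda=0$, $\tau=\infty$, $\ell=1$ is the classical Brownian model.

The state takes values in $\R^d$ and solves, on $[0,\vartheta]$,
\begin{equation}\label{state}
dX=(AX+Bu)dt+\sum_{j=1}^n(C_jX+D_ju)dW^j+(EX_-+Fu)dM,\qquad X_0=x,\ \alpha_0=i_0 .
\end{equation}
An omitted regime index means the current regime, taken as $\alpha_{t-}$ in integrands. A control is admissible if it is $\R^m$-valued, $\mathbb H$-predictable, and $\E\int_0^\vartheta|u|^2dt<\infty$. The LQ problem is to minimize
\[
J(x,i_0,u)=\E\Big[\int_0^\vartheta(X'QX+u'Ru)dt+X_\vartheta'G^{\alpha_\vartheta}X_\vartheta\Big]
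\]
over admissible controls. Its value is $V(x,i_0)$. We call $J$ \emph{uniformly convex} if $J(0,i_0,u)\ge\eta\,\E\int_0^\vartheta|u|^2dt$ for some $\eta>0$ and all $i_0,u$.

\begin{assumption}
For $i\in\cM$, the processes $A^i,B^i,C^i_j,D^i_j,E^i,F^i,Q^i,R^i$ are bounded and $\mathbb F$-predictable, and
$G^i=G^{b,i}\one_{T<\tau}+G^{a,i}_\tau\one_{\tau\le T}$, with $G^{b,i}$ bounded and $\cF_T$-measurable and $G^{a,i}$ bounded and $\mathbb F$-predictable. The matrices $Q^i,R^i,G^{a,i},G^{b,i}$ are symmetric.
\end{assumption}
Both assumptions are in force throughout. The associated system of SREs is
\begin{equation}\label{SRE}
P^i_t=G^i+\int_{t\wedge\tau}^{\vartheta}\Big[\mathcal Q^i+\sum_{k}q_{ik}P^k-(\cN^i)'(\cR^i)^{-1}\cN^i\Big]ds-\sum_j\int_{t\wedge\tau}^\vartheta\Lambda^i_jdW^j-\int_{t\wedge\tau}^\vartheta U^idM ,
\end{equation}
for $i\in\cM$, where, with the index $i$ suppressed,
\begin{align*}
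\mathcal Q&=Q+PA+A'P+\sum_j(C_j'PC_j+\Lambda_jC_j+C_j'\Lambda_j)+\lambda\big(UE+E'U+E'(P+U)E\big),\\
\cN&=B'P_-+\sum_jD_j'(P_-C_j+\Lambda_j)+\lambda F'\big(U+(P_-+U)E\big),\\
\cR&=R+\sum_jD_j'P_-D_j+\lambda F'(P_-+U)F .
\end{align*}

\begin{definition}
A solution of \eqref{SRE} consists of $\Sd$-valued processes such that $P^i$ is bounded, c\`adl\`ag and $\mathbb G$-adapted, $\Lambda^i_j$ and $U^i$ are $\mathbb G$-predictable, $\E\int_0^\vartheta|\Lambda^i|^2dt<\infty$, $U^i$ is bounded, and $\cR^i>0$. It is \emph{strongly regular} if $\cR^i\ge\varepsilon I$ for a constant $\varepsilon>0$ and all $i$. Its feedback matrix is $\Theta^i=-(\cR^i)^{-1}\cN^i$.
\end{definition}
Inequalities between processes are meant $dt\otimes d\PP$-a.e.\ on $[0,\vartheta]$. We identify solutions with the same $P$; their stochastic integrals then coincide.

On $\{\tau\le T\}$ we have $P^i_{\tau-}+U^i_\tau=G^{a,i}_\tau$. Hence $\E\int_0^\vartheta\lambda|P^i_-+U^i-G^{a,i}|dt=0$, and
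\[
\cR^i=\widetilde R^i+\sum_j(D_j^i)'P^iD^i_j,\qquad\text{where}\quad \widetilde R^i:=R^i+\lambda(F^i)'G^{a,i}F^i .
\]
Our conditions concern only the \emph{leading coefficients} $(\widetilde R^i,D^i)$.

\begin{definition}
For matrices $R\in\mathbb S^m$ and $D=(D_1,\dots,D_n)$, $D_j\in\R^{d\times m}$, put
\[
R[P]=R+\sum_jD_j'PD_j,\qquad \cL=\cL(R,D)=\{P\in\Sd:R[P]>0\},\qquad \cV=\sum_j\operatorname{range}D_j .
\]
The pair $(R,D)$ is \emph{conical} if $\cL$ is empty or there is $P_*\in\Sd$ such that
\[
\cL=\{P\in\Sd:\ x'(P-P_*)x>0\ \text{ for all }x\in\cV\setminus\{0\}\}.
\]
\end{definition}

\begin{remark}\label{whichcone}
Every pair is conical if $d=1$ or $n=1$; see Lemma \ref{algebra}. If $m=1$ and $\dim\cV\ge2$, then $\cL$ is a half-space and the pair is not conical. For $dX=u_1dW^1+u_2dW^2$ with $u_j\in\R^d$ and running cost $u_1'R_1u_1+u_2'R_2u_2$, we have $\cL=\{P>-R_1\}\cap\{P>-R_2\}$. By Kadison's anti-lattice theorem \cite{Ka}, this pair is conical exactly when $R_1\le R_2$ or $R_2\le R_1$.
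\end{remark}

\begin{definition}
A bounded $\mathbb F$-predictable process $Y$ is \emph{VMO} if for every $\eta>0$ there are a partition $0=t_0<\dots<t_N=T$ and bounded $\cF_T$-measurable variables $\xi_k$ such that
\[
\E\big[|\xi_k-Y_t|^2\,\big|\,\cF_t\big]\le\eta^2\quad\text{a.s., for a.e. }t\in(t_{k-1},t_k).
\]
\end{definition}
Examples are piecewise continuous deterministic functions, and $g(t,Z_t)$ with $g$ bounded and uniformly continuous and $Z$ an It\^o process with bounded coefficients. Bounded Lipschitz functions of VMO processes are VMO.

\section{Uniqueness for stochastic Riccati equations}
We use two standard estimates. For stopping times $\sigma\le\rho\le\vartheta$, solutions of the equation in \eqref{state} satisfy
\begin{equation}\label{sde}
\E\sup_{[\sigma,\rho]}|X|^2\le c\,\E\Big[|X_\sigma|^2+\int_\sigma^\rho|u|^2dt\Big].
\end{equation}
Next, for a predictable process $\phi$ put $\|\phi\|_*=\sup_\sigma\|\E[\int_\sigma^\infty|\phi|dt\,|\,\cH_\sigma]\|_\infty$, the supremum being over stopping times. For every nonnegative c\`adl\`ag adapted $Y$,
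\begin{equation}\label{pot}
\E\Big[\int_\sigma^\infty Y|\phi|\,dt\,\Big|\,\cH_\sigma\Big]\le\|\phi\|_*\,\E\Big[\sup_{t\ge\sigma}Y_t\,\Big|\,\cH_\sigma\Big].
\end{equation}
To see this, replace $Y$ by its running supremum, integrate by parts, and take the optional projection. The same inequality holds in any filtration.

\begin{lemma}\label{square}
Let $(P^i,\Lambda^i,U^i)_{i\in\cM}$ be strongly regular and $P_t=P^{\alpha_t}_t$. Let $(X,u)$ satisfy the equation in \eqref{state} on $[\sigma,\rho]$, with the right side of \eqref{sde} finite. Put $v=u-\Theta X_-$. Then
\[
\E\Big[X_\rho'P_\rho X_\rho+\int_\sigma^\rho(X'QX+u'Ru)dt\,\Big|\,\cH_\sigma\Big]=X_\sigma'P_\sigma X_\sigma+\E\Big[\int_\sigma^\rho v'\cR v\,dt\,\Big|\,\cH_\sigma\Big].
\]
\end{lemma}
\pf By It\^o's formula, $X'PX+\int(X'QX+u'Ru)dt$ has drift
$X'\cN'\cR^{-1}\cN X+2u'\cN X+u'\cR u=v'\cR v$. Localize. Then use \eqref{sde} and dominated convergence on the left, and monotone convergence on the right. \eof

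So every strongly regular solution is a lower bound for the value. The issue is whether its feedback is admissible.

\begin{theorem}\label{minorant}
Let $(P^i,\Lambda^i,U^i)_{i\in\cM}$ solve \eqref{SRE}. Suppose there are $\Sd$-valued VMO processes $\Pi^i$ and a constant $\kappa>0$ with
\begin{equation}\label{minor}
\Pi^i\le P^i,\qquad \widetilde R^i+\sum_j(D^i_j)'\Pi^iD^i_j\ge\kappa I,\qquad i\in\cM .
\end{equation}
Then the feedback $u=\Theta X_-$ is admissible from every initial time and state, it is optimal, $V(x,i_0)=x'P^{i_0}_0x$, and $J$ is uniformly convex. At most one solution admits such processes $\Pi^i$.
\end{theorem}
\pf The solution is strongly regular by \eqref{minor}.

\emph{Step 1: coercivity on short intervals.} Let $\eta\in(0,1)$. Choose a partition of mesh at most $\eta^2$ that serves for all the $\Pi^i$ in the definition of VMO. Let $[a,b]$ lie in one of its intervals, and let $\xi^i\in\Sd$ be the corresponding variables. The martingales
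\[
\bar\Pi^i_t=\E[\xi^i|\cF_t]-\eta I,\qquad d\bar\Pi^i=\sum_jZ^i_jdW^j,
\]
satisfy $\Pi^i-2\eta I\le\bar\Pi^i\le\Pi^i$ a.e.\ on $[a,b]$. The conditional variance of $\xi^i$ is at most $\eta^2$ on all of $[a,b]$, by continuity. Thus $Z=(Z^i_j)$ satisfies $\||Z|^2\one_{[a,b]}\|_*\le\ell\eta^2$.

Put $\widehat\Pi_t=\bar\Pi^{\alpha_t}_t\one_{t<\tau}+G^{a,\alpha_\tau}_\tau\one_{t\ge\tau}$. Since $P^i$ is continuous before $\tau$, we have $\widehat\Pi_\rho\le P_\rho$ for every stopping time $\rho$ between $\sigma:=a\wedge\tau$ and $b\wedge\tau$. Let $(X,u)$ be as in Lemma \ref{square}, and write $\chi_j=C_jX+D_ju$ and $\chi_0=EX+Fu$. The drift of $X'\widehat\Pi X$ before $\tau$ is
\[
2X'\bar\Pi(AX+Bu-\lambda\chi_0)+\sum_{j=1}^n(\chi_j'\bar\Pi\chi_j+2X'Z_j\chi_j)+\sum_kq_{\alpha k}X'\bar\Pi^kX+\lambda(X+\chi_0)'G^a(X+\chi_0)-\lambda X'\bar\Pi X .
\]
After adding $X'QX+u'Ru$, its quadratic part in $u$ is $u'(\widetilde R+\sum_jD_j'\bar\Pi D_j)u$. For small $\eta$, Young's inequality therefore bounds the sum from below by
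\[
\tfrac\kappa2|u|^2-c(1+|Z|^2)|X|^2,
\]
with $c$ independent of $\eta$. By \eqref{pot},
$\E\int_\sigma^\rho(1+|Z|^2)|X|^2dt\le(1+\ell)\eta^2\,\E\sup_{[\sigma,\rho]}|X|^2$.
Take expectations after localization, use \eqref{sde}, and fix $\eta$ small enough. We obtain
\[
\E\Big[X_\rho'P_\rho X_\rho+\int_\sigma^\rho(X'QX+u'Ru)dt\Big]\ge\frac\kappa4\,\E\int_\sigma^\rho|u|^2dt-c\,\E|X_\sigma|^2 .
\]
With Lemma \ref{square}, this gives
\begin{equation}\label{garding}
\E\int_\sigma^\rho|u|^2dt\le c\,\E\Big[|X_\sigma|^2+\int_\sigma^\rho v'\cR v\,dt\Big].
\end{equation}

\emph{Step 2: admissibility.} As $\int_0^\vartheta|\Theta|^2dt<\infty$ a.s., the closed-loop equation has a unique solution starting from $x$ at time $s\wedge\tau$, for each $s\in[0,T]$. Along it $v=0$. Suppose that $a\ge s$ and $X_{a\wedge\tau}\in L^2$. Apply \eqref{garding} up to the time at which $\int_{a\wedge\tau}^\cdot|u|^2dt$ reaches a given level, and let the level tend to infinity. This shows that $u$ is square integrable on $[a\wedge\tau,b\wedge\tau]$, so $X_{b\wedge\tau}\in L^2$. Induction over the finite partition proves admissibility.

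\emph{Step 3: conclusion.} By Lemma \ref{square}, on $\{s<\tau\}$ the minimal conditional cost from $(s,x)$ is $x'P^{\alpha_s}_sx$, and the feedback attains it. Hence two solutions satisfying the hypothesis have the same $P^{\alpha_s}_s$. Start the chain at $i$. The event $\{\alpha_s=i\}$ has positive probability and is independent of $\mathbb G$, so they have the same $P^i_s$. Finally, if $x=0$, then $J=\E\int_0^\vartheta v'\cR v\,dt$. Induction with \eqref{garding} and \eqref{sde} gives $\E\int_0^\vartheta|u|^2dt\le cJ$. \eof

\begin{corollary}\label{definite}
Let $\delta>0$. If $\widetilde R^i\ge\delta I$ for all $i$, then \eqref{SRE} has at most one nonnegative solution. If $\widetilde R^i\ge0$ and $\sum_j(D^i_j)'D^i_j\ge\delta I$ for all $i$, it has at most one uniformly positive solution.
\end{corollary}
\pf Take $\Pi^i=0$ in the first case, and a small positive multiple of $I$ in the second. \eof

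The first statement covers the Standard Case and Singular Case II of \cite{HSX}, and the second covers Singular Case I. We now drop all sign conditions.

\begin{theorem}\label{suff}
Suppose that, for every $i$, the process $(\widetilde R^i,D^i)$ is VMO and takes conical values. Then \eqref{SRE} has at most one strongly regular solution. If there is one, its feedback is admissible and optimal, $V(x,i_0)=x'P_0^{i_0}x$, and $J$ is uniformly convex.
\end{theorem}
\pf Take a solution with $\cR^i\ge\varepsilon I$, and let $K>0$ bound $P^i,\widetilde R^i,D^i$. It suffices to construct $\Pi^i$ as in \eqref{minor}. The leading coefficients take values, on $[0,\vartheta]$, in the set $\mathcal P$ of conical pairs $(R,D)$ with $|R|,|D|\le K$ and $R[KI]\ge\varepsilon I$. For such a pair and $\Delta\ge0$, define
\[
g(\Delta)=\max_{|u|=1}\frac{\sum_j(D_ju)'\Delta D_ju}{u'R[KI]u}.
\]
Let $S$ be the inverse of the compression of $KI-P_*$ to $\cV$, extended by zero on $\cV^\perp$. Both $g(\Delta)<1$ and $\lambda_{\max}(S\Delta)<1$ say that $KI-\Delta\in\cL$. By homogeneity,
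\[
g(\Delta)=\lambda_{\max}(S\Delta).
\]
In particular $y'Sy=g(yy')$, so $S$ is a Lipschitz function of $(R,D)\in\mathcal P$.

Choose $\theta\in(0,\frac12)$ with $2\theta R[KI]\le\varepsilon I$ throughout $\mathcal P$. Put $\gamma=\theta/(2K)$ and
\[
\pi(R,D)=KI-(1-\theta)(S+\gamma I)^{-1}.
\]
Then $g(KI-\pi)\le1-\theta$, so $R[\pi]\ge\theta R[KI]\ge\theta\varepsilon I$. Now let $|P|\le K$ and $R[P]\ge\varepsilon I$. The matrix $\Delta=KI-P$ satisfies $0\le\Delta\le2KI$ and $g(\Delta)\le1-2\theta$. Therefore $\lambda_{\max}((S+\gamma I)\Delta)\le1-\theta$, which means $P\ge\pi$.

Extend $\pi$ entrywise to a bounded Lipschitz $\Sd$-valued function of all pairs. Then $\Pi^i=\pi(\widetilde R^i,D^i)$ is VMO and satisfies \eqref{minor}. \eof

\begin{remark}
In the Brownian model with $n=1$, uniform convexity yields a strongly regular solution \cite{SXY}. Theorem \ref{suff} gives the converse when $R$ and $D$ are VMO. In that model, the equivalence of \cite{SLY} thus extends to VMO $R,D$ and arbitrary bounded random $A,B,C,Q,G$.
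\end{remark}

\section{Necessity of the cone condition}
\begin{theorem}\label{main}
Fix $\lambda$ and regime-independent $R,D,F,G^a$. Suppose that $(\widetilde R,D)$ is constant and $\cL(\widetilde R,D)\ne\emptyset$. The following are equivalent.
\begin{itemize}
\item[(i)] The pair $(\widetilde R,D)$ is conical.
\item[(ii)] For all bounded $A,B,C,E,Q,G^b$, the system \eqref{SRE} has at most one strongly regular solution.
\item[(iii)] For all such data, every strongly regular solution satisfies $V(x,i_0)=x'P_0^{i_0}x$ for all $x,i_0$.
\item[(iv)] For all such data and all $x,i_0$, the feedback of every strongly regular solution is admissible and optimal.
\end{itemize}
If (i) fails, some data admit infinitely many strongly regular solutions with distinct initial values. When $\lambda=0$, one can take $A=B=C=Q=0$.
\end{theorem}

By Theorem \ref{suff}, (i) implies the other statements. By Lemma \ref{square}, (iv) implies (iii). It remains to construct the solutions in the last assertion, since they contradict both (ii) and (iii).

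We first remove the jump by the decomposition of \cite{KLN,HSX}. Take regime-independent data with
\begin{equation}\label{lower}
A=-\tfrac\lambda2I,\qquad B=\lambda F,\qquad C_j=0,\qquad E=-I,\qquad Q=0 .
\end{equation}
If $U=G^a-P_-$, then $\mathcal Q=-\lambda U$ and $\cN=\sum_jD_j'\Lambda_j$. So any bounded, strongly regular, $\mathbb F$-adapted solution of
\begin{equation}\label{principal}
dP=\Big(\sum_jD_j'\Lambda_j\Big)'\widetilde R[P]^{-1}\Big(\sum_jD_j'\Lambda_j\Big)dt+\sum_j\Lambda_jdW^j
\end{equation}
with $P_T=G^b$ gives a strongly regular solution of \eqref{SRE}, equal in every regime to
\[
\big(P_t\one_{t<\tau}+G^a_\tau\one_{t\ge\tau},\ \Lambda_t\one_{t\le\tau},\ (G^a_t-P_t)\one_{t\le\tau}\big).
\]
Here $\Lambda$ is automatically square integrable. Indeed, each $x'Px$ is a bounded continuous submartingale, so its martingale part is bounded in $L^2$.

For constant $(\widetilde R,D)$, equation \eqref{principal} is invariant under deterministic time changes, because its drift is quadratic in $\Lambda$. The martingale $\int_a^t(b-s)^{-1/2}dW_s$, $t\in[a,b)$, is a Brownian motion run for an infinite time. Hence a solution on $[0,\infty]$ can be placed on any interval $[a,b]$, using only the increments of $W$ there.

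For the rest of this section, assume that (i) fails. Take $\bar P,y,\nu,\mu,\xi$ from Lemma \ref{algebra}, applied to $(\widetilde R,D)$. After translating $P$ by $\bar P$, we may assume $\bar P=0$ and $\widetilde R>0$. With $D_\nu=\sum_j\nu_jD_j$, let $\Xi$ be the $d\times n$ matrix with columns $D_j\widetilde R^{-1}D_\nu'y$. The vectors $\nu,\mu$ are orthonormal, and
\begin{equation}\label{data}
y'\Xi=\nu',\qquad \Xi\mu=\xi\ne0,\qquad y'\xi=0,\qquad syy'\in\cL\ \text{ for all }s>-1 .
\end{equation}
For a solution of \eqref{principal}, put $\Theta_j=D_j\Theta$ and define its flow by $d\Phi=\sum_j\Theta_j\Phi\,dW^j$, $\Phi_0=I$.

\begin{lemma}\label{block}
There are a solution $P$ of \eqref{principal} on $[0,\infty]$ with $P_0=0$ and an event $\Omega_1$ with $\PP(\Omega_1)<1$ that have the following properties.
\begin{itemize}
\item[(a)] $P$ stays in a compact subset of $\cL$, is constant after a finite stopping time, and $P_\infty=0$ on $\Omega_1$.
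\item[(b)] $\||\Theta_j|^2\|_*<\infty$, and $\E[\sup_{t\ge\rho}|\Phi_t\Phi_\rho^{-1}|^2\,|\,\cF_\rho]\le c$ for all stopping times $\rho$.
\item[(c)] The linear map $\mathcal A(S)=\E[\Phi_\infty S\Phi_\infty'\one_{\Omega_1}]$ on $\Sd$ has spectral radius greater than $1$.
\end{itemize}
\end{lemma}
\pf We let $P$ make two excursions from $0$, along $\xi\xi'$ and then along $yy'$. The first gives the state $\xi$ a component along $y$. The second turns this component into a large variance in the direction $\xi$.

\emph{First excursion.} Choose $r>0$ with $-r\xi\xi'\in\cL$. The processes $P=s\xi\xi'$ and $\Lambda_j=\mu_j\xi\xi'$ solve \eqref{principal} if
\[
ds=\xi'D_\mu\widetilde R[s\xi\xi']^{-1}D_\mu'\xi\,dt+\mu'dW,\qquad s_0=0 .
\]
For $h>0$, let $\sigma_1$ be the earliest of $2h$, the first time when $|s|=r$, and the first zero of $s$ after $h$. Call the excursion successful if $s_{\sigma_1}=0$. The drift of $s$ is bounded. By Girsanov's theorem and Brownian scaling, the probability $p_h$ of success is bounded away from zero as $h\to0$.

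Up to $\sigma_1$ we have $\Theta_j=-D_j\widetilde R[P]^{-1}D_\mu'\xi\xi'$, a bounded Lipschitz function of $s$. Freezing the integrand of $\Phi\xi$ at time $0$ gives
\[
y'\Phi_{\sigma_1}\xi=-|\xi|^2w'W_{\sigma_1}+O(h)\quad\text{in }L^2,\qquad w_j=y'D_j\widetilde R^{-1}D_\mu'\xi .
\]
Note that $w'\nu=(\Xi\mu)'\xi=|\xi|^2$. Success and $\sigma_1$ depend only on $\mu'W$. Given $\mu'W$, the variable $w'W_{\sigma_1}$ is Gaussian, with variance at least $h|\xi|^4$ in case of success. Hence
\[
\|y'\Phi_{\sigma_1}\xi\,\one_{\rm success}\|_{L^2}\ge|\xi|^4\sqrt{hp_h}-O(h).
\]
Fix $h$ so small that $c_1:=\E[(y'\Phi_{\sigma_1}\xi)^2\one_{\rm success}]>0$. In case of failure, freeze $P$.

\emph{Second excursion.} After a success, restart the clock and the Brownian motion. Put
\[
\beta=1+\nu'W,\qquad P=(\beta^{-1}-1)yy',\qquad\Lambda_j=-\nu_j\beta^{-2}yy' .
\]
The identity $y'\Xi=\nu'$ gives $\widetilde R[syy']\,\widetilde R^{-1}D_\nu'y=(1+s)D_\nu'y$. Thus $\widetilde R[P]^{-1}D_\nu'y=\beta\widetilde R^{-1}D_\nu'y$. The drift in \eqref{principal} is then $\beta^{-3}yy'$, as It\^o's formula requires. Also $\sum_j\Theta_jdW^j=\beta^{-1}\Xi\,dW\,y'$, so the flow of this excursion from time $\rho$ to time $t$ is
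\begin{equation}\label{flow}
I+\beta_\rho^{-1}\,\Xi(W_t-W_\rho)y' .
\end{equation}
Let $L>1$, and run $\beta$ until it leaves $(\frac12,L)$. If it hits $L$, the excursion fails. If it hits $\frac12$, continue until it hits $\frac14$ (failure) or $1$ (success). Freeze $P$ at the final time $\sigma_2$. Let $\Omega_1$ be the event that both excursions succeed.

Property (a) follows from \eqref{data}. Since $\beta\in[\frac14,L]$, the conditional mean of the remaining duration of the second excursion is at most $L^2$. The first has bounded duration, and $\Theta_j$ is bounded on both. Together with \eqref{flow} and Doob's inequality, this proves (b).

Given $\beta$, and in case of success, $W_{\sigma_2}$ is centered Gaussian with covariance $\sigma_2(I-\nu\nu')\ge\sigma_2\mu\mu'$. So the flow $\Psi=I+\Xi W_{\sigma_2}y'$ satisfies, for $S\ge0$,
\[
\E[\Psi S\Psi'\one_{\rm success}]\ge m_L\,(y'Sy)\,\xi\xi',\qquad m_L:=\E[\sigma_2\one_{\rm success}].
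\]
The time taken by Brownian motion to go from $1$ to $\frac12$ has infinite mean, so $m_L\to\infty$ as $L\to\infty$. Fix $L$ with $c_1m_L\ge2$. The strong Markov property gives $\mathcal A(\xi\xi')\ge2\xi\xi'$. As $\mathcal A$ preserves order, $\mathcal A^k(\xi\xi')\ge2^k\xi\xi'$ for all $k$. This proves (c). \eof

\begin{lemma}\label{perturb}
For all small $\delta\in\Sd$, equation \eqref{principal} has a solution $P^\delta$ on $[0,\infty]$ with
$P^\delta_\infty=P_\infty+\delta\one_{\Omega_1}$ and $\|P^\delta-P\|_\infty\le c|\delta|$.
The map $\mathcal T(\delta)=P_0^\delta$ is continuous, and $\mathcal T(\delta)=\mathcal A^*\delta+O(|\delta|^2)$.
\end{lemma}
\pf Completing the square shows that $(P+Y,\Lambda+Z)$ solves \eqref{principal} if and only if
\begin{equation}\label{lin}
dY=\Big[\phi-\sum_j(Z_j\Theta_j+\Theta_j'Z_j+\Theta_j'Y\Theta_j)\Big]dt+\sum_jZ_jdW^j,
\end{equation}
where
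\[
\phi=\phi(Y,Z)=\mathcal E'\widetilde R[P+Y]^{-1}\mathcal E,\qquad\mathcal E=\sum_jD_j'(Z_j+Y\Theta_j).
\]
First regard $\phi$ as given, with $\|\phi\|_*<\infty$. Equation \eqref{lin} says that $\Phi'Y\Phi$ has drift $\Phi'\phi\Phi$. By martingale representation, it is solved with $Y_\infty=\delta\one_{\Omega_1}$ by
\begin{equation}\label{formula}
Y_t=(\Phi_t^{-1})'\,\E\Big[\Phi_\infty'\delta\Phi_\infty\one_{\Omega_1}-\int_t^\infty\Phi'\phi\Phi\,ds\,\Big|\,\cF_t\Big]\Phi_t^{-1}.
\end{equation}
Lemma \ref{block}(b) and \eqref{pot} give $\|Y\|_\infty\le c(|\delta|+\|\phi\|_*)$. It\^o's formula for $|Y|^2$ and Young's inequality give
\[
\||Z|^2\|_*\le c\|Y\|_\infty^2\Big(1+\sum_j\||\Theta_j|^2\|_*\Big)+c\|Y\|_\infty\|\phi\|_* .
\]
So $(\delta,\phi)\mapsto(Y,Z)$ is a bounded linear map into the Banach space with norm $\|Y\|_\infty+\||Z|^2\|_*^{1/2}$.

On a ball of small radius $r$ in this space, $P+Y$ stays in a compact subset of $\cL$. There the map $(Y,Z)\mapsto\phi(Y,Z)$ vanishes at $0$ and is Lipschitz into $\|\cdot\|_*$ with constant $cr$. For small $\delta$, the contraction principle gives a fixed point that is Lipschitz in $\delta$ and has norm $O(|\delta|)$. Then $\|\phi\|_*=O(|\delta|^2)$, and \eqref{formula} at $t=0$ is the stated expansion. \eof

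\noindent\textbf{Proof of Theorem \ref{main}:}
By Lemmas \ref{block}(c) and \ref{perturb}, $0$ is an unstable fixed point of $\mathcal T$. To recall why, split $\delta=\delta_++\delta_-$ according to the eigenvalues of $\mathcal A^*$ of modulus $>1$ and $\le1$, and choose adapted norms. Near $0$, the map $\mathcal T$ preserves the cone $\{\|\delta_-\|\le\|\delta_+\|\}$ and expands $\|\delta_+\|$ on it by at least a fixed factor greater than $1$.

Thus, for each small $r>0$, there are points $z_l\to0$ whose orbits leave $\{|\delta|\le r\}$. Let $N_l+1$ be the first exit time; continuity gives $N_l\to\infty$. Along a diagonal subsequence, $\mathcal T^{N_l-k}(z_l)$ converges to some $\delta_k$ for every $k\ge0$. Then
\begin{equation}\label{orbit}
\delta_k=\mathcal T(\delta_{k+1}),\qquad|\delta_k|\le r,\qquad k\ge0 .
\end{equation}
Moreover $|\mathcal T(\delta_0)|\ge r$, so $\delta_0\ne0$.

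Choose $0=t_0<t_1<\cdots\uparrow T$, and place on each $[t_k,t_{k+1}]$ an independent copy of the construction of Lemma \ref{block}. Call this block successful if its copy of $\Omega_1$ occurs. As long as all earlier blocks have succeeded, follow $P^{\delta_{k+1}}$ on block $k$. It starts at $\delta_k$ and, in case of success, ends at $\delta_{k+1}$. After the first failure, keep the process constant.

A failure occurs almost surely. We obtain a solution of \eqref{principal} on $[0,T]$ that starts at $\delta_0$ and stays in a compact subset of $\cL$. Its terminal value $G^b$ is the copy of $P_\infty$ in the first failed block, which does not depend on the sequence \eqref{orbit}. Letting $r\to0$ gives infinitely many solutions with this terminal value and distinct initial values. \eof

\begin{remark}
Strong regularity cannot be weakened to $\cR>0$, even for a conical pair. Let $d=m=n=1$, $\widetilde R=0$ and $D=1$. For any continuous local martingale $\beta\ge0$ with $\beta_T=0$, the process $P=1/(1+\beta)$ solves \eqref{principal} with $P_T=1$.
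\end{remark}

\section{Non-uniqueness under uniform convexity}
The first example below is conical but not VMO. The second has constant coefficients but is not conical.

\begin{theorem}\label{examples}
Let $\ell=1$.
\begin{itemize}
\item[(a)] Let $d=m=n=1$ and $\lambda=1$. There are constants $A,B,C,D,E,F,Q,R$ and a random terminal weight $1\le G\le13$ such that $J$ is uniformly convex and \eqref{SRE} has two distinct strongly regular solutions. The same conclusion holds with $\lambda=0$, $dX=u\,dW$, $Q=0$, and suitable bounded random $R,G$.
\item[(b)] Let $d=n=2$, $m=1$ and $\lambda=0$. For the problem $dX=u\,dW$, $J=\E\int_0^Tu^2dt$, equation \eqref{SRE} has uncountably many strongly regular solutions.
\end{itemize}
\end{theorem}
\pf (a) Choose $z$ with $\PP(W_T\le z)=11/14$, and put $\beta_t=14\,\PP(W_T\le z|\cF_t)-11$. This continuous martingale starts at $0$ and ends in $\{-11,3\}$. Let $r(x)=4\cdot\one_{x\le0}$. Both $y=1$ and $y=2$ satisfy
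\[
y(11-y)=(y+4)(y+1).
\]
Denote the common value by $33s_y$, and define $f_y$ on $[-11,3]$ by
\begin{equation}\label{fy}
\frac1{r(x)+f_y(x)}=\frac1{r(x)+y}-\frac{s_y\,x}{(r(x)+y)^2}.
\end{equation}
Direct computation gives
\[
f_y(0\pm)=y,\qquad f_y'(0\pm)=s_y,\qquad f_y(-11)=-1,\qquad f_y(3)=11,\qquad r+f_y\ge1 .
\]
Also $f_y'$ is Lipschitz, and $\frac12f_y''=(f_y')^2/(r+f_y)$ away from $0$. By It\^o's formula, $f_1(\beta)$ and $f_2(\beta)$ both solve
\[
dP=\frac{\Lambda^2}{r(\beta)+P}\,dt+\Lambda\,dW,\qquad P_T=12\cdot\one_{W_T\le z}-1 .
\]
This is \eqref{SRE} for $\lambda=0$ and $R=r(\beta)$. For $\lambda=1$, take \eqref{lower} and
\[
D=F=1,\qquad R=-3,\qquad G^a=1+r(\beta),\qquad G^b=12\cdot\one_{W_T\le z}+1 .
\]
Then $\widetilde R=r(\beta)-2$, so $f_1(\beta)+2$ and $f_2(\beta)+2$ solve \eqref{principal}.

To prove uniform convexity in either model, replace $R$ by $R-\eta$. Formula \eqref{fy}, with $r-\eta$ in place of $r$, has the same boundary values provided that
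\[
s_y=\frac{(y-\eta)(11-y)}{3(11-\eta)}=\frac{(y+4-\eta)(y+1)}{11(3-\eta)} .
\]
The simple root $y=2$ persists for small $\eta>0$. So the modified problem has a strongly regular solution. Lemma \ref{square}, applied to it, gives $J(0,1,u)-\eta\,\E\int_0^\vartheta u^2dt\ge0$.

(b) We seek $P=-\Delta$ and $\Lambda_j=-w_jZ$, with $w\in\R^2$ and $Z\in\mathbb S^2$. Equation \eqref{principal} becomes
\begin{equation}\label{rot}
d\Delta=-\frac{Zww'Z}{1-\operatorname{tr}\Delta}\,dt+Z\,(w'dW),
\end{equation}
and we need $\Delta_\infty=0$. Let $e=(\cos\varphi,\sin\varphi)'$, $f=(-\sin\varphi,\cos\varphi)'$ and $\Delta=\frac s4(3ee'+ff')$. Then
\[
\operatorname{tr}\Delta=s,\qquad\partial_\varphi\Delta=\tfrac s2(ef'+fe'),\qquad\partial^2_\varphi\Delta=s(ff'-ee').
\]
We alternate between two dynamics for $(s,\varphi)$. The first is
\[
Z=\Delta,\quad w=e+\sqrt3f,\qquad ds=-\frac{3s^2}{4(1-s)}dt+s\,w'dW,\qquad d\varphi=-\frac{3\sqrt3\,s}{8(1-s)}dt .
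\]
For the second, let $s>\frac89$, $k=\frac s{2(1-s)}>4$ and $a=\sqrt{\frac{k-4}{3k+4}}$, and take
\[
Z=\partial_\varphi\Delta,\quad w=ae+f,\qquad ds=-2s\big(1+(1+k)a^2\big)dt,\qquad d\varphi=-ka\,dt+w'dW .
\]
In each case, It\^o's formula and comparison of the coefficients of $ee'$, $ff'$ and $ef'+fe'$ give \eqref{rot}.

Start from any $s_0\in(0,0.9]$. Use the first dynamics until $s=0.95$, then the second until $s=0.9$, and repeat. Each phase of the second kind takes a fixed finite time. In a phase of the first kind, $s$ is a positive supermartingale, so it reaches $0.95$ with conditional probability at most $18/19$. Hence, almost surely, some phase of the first kind never ends. During it, $s$ is dominated by a geometric Brownian martingale, so $s\to0$. Throughout, $1+\operatorname{tr}P\ge0.05$. After a time change, each $s_0$ gives a strongly regular solution on $[0,T]$ with $P_T=0$. \eof

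\begin{remark}
In the first model of (a), the controlled jump causes the non-uniqueness. If $F$ is replaced by $0$, then $\widetilde R=R$ is constant, and Theorem \ref{suff} gives uniqueness for every bounded $G$.
\end{remark}

\section{Mean-variance hedging problem}
Let $d=1$, $A=C=E=Q=R=0$ and $G=1$, so that $X$ is the wealth generated by the portfolio $u$. As in \cite{HSX}, assume for some $\delta>0$ that either $\sum_j(D^i_j)'D^i_j\ge\delta I$ for all $i$, or $m=1$ and $\lambda(F^i)^2\ge\delta$ for all $i$. The problem is to minimize $\E(X_\vartheta-H^{\alpha_\vartheta})^2$ for bounded claims $H^i$ of the same form as $G^i$.

Section 5 of \cite{HSX} expresses the optimal portfolio through a uniformly positive solution of \eqref{SRE}, which is unique by Corollary \ref{definite}, and a solution with bounded $h^i$ of the linear system
\begin{align}\label{h}
dh^i=&-\frac1{P^i}\Big[(\Theta^i)'\Big(P^i\sum_j(D^i_j)'\eta^i_j+\lambda(P^i+U^i)(F^i)'\gamma^i\Big)+\sum_j\Lambda^i_j\eta^i_j+\lambda U^i\gamma^i\nonumber\\
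&\qquad\quad+\sum_kq_{ik}P^k(h^k-h^i)\Big]dt+\sum_j\eta^i_jdW^j+\gamma^idM,\qquad h^i_\vartheta=H^i .
\end{align}

\begin{theorem}\label{hedge}
The system \eqref{h} has at most one $\mathbb G$-adapted solution with $\E\sup_{[0,\vartheta]}|h^i|^2<\infty$ and $\int_0^\vartheta(|\eta^i|^2+\lambda|\gamma^i|^2)dt<\infty$ a.s.\ for all $i$.
\end{theorem}
\pf By linearity, assume $H^i=0$. Put $K^i=P^ih^i$, $L^i_j=P^i\eta^i_j+h^i\Lambda^i_j$ and $\zeta^i=(P^i_-+U^i)\gamma^i+h^i_-U^i$. It\^o's formula gives
\[
dK^i=-\Big[(\Theta^i)'\Big((B^i)'K^i+\sum_j(D_j^i)'L^i_j+\lambda(F^i)'\zeta^i\Big)+\sum_kq_{ik}K^k\Big]dt+\sum_jL^i_jdW^j+\zeta^idM .
\]
Let $X$ be the closed-loop state started from $1$ at time $s\wedge\tau$. Then $XK^\alpha$ is a local martingale that vanishes at $\vartheta$. Theorem \ref{minorant} applies with a constant $\Pi$, so $\E\sup|X|^2<\infty$. Hence $XK^\alpha$ has an integrable supremum and vanishes identically. Thus $h^{\alpha_s}_s=0$ on $\{s<\tau\}$. As in Step 3 of Theorem \ref{minorant}, it follows that $h^i=0$ for every $i$. \eof

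\appendix
\section{APPENDIX}
Fix a pair $(R,D)$. For $\bar P\in\cL$, $y\in\R^d$ and $\mu,\nu\in\R^n$, put
\[
D_\nu=\sum_j\nu_jD_j,\qquad K_{\mu\nu}=D_\mu R[\bar P]^{-1}D_\nu' .
\]
Define $\Gamma(y)\in\mathbb S^n$ by $\mu'\Gamma(y)\nu=y'K_{\mu\nu}y$, and let $f(y)$ be its largest eigenvalue. With $B_y=(D_1'y,\dots,D_n'y)$, we have $\Gamma(y)=B_y'R[\bar P]^{-1}B_y$ and $R[\bar P-tyy']=R[\bar P]-tB_yB_y'$. Hence
\begin{equation}\label{line}
\bar P-tyy'\in\cL\quad\Longleftrightarrow\quad tf(y)<1 .
\end{equation}

\begin{lemma}\label{algebra}
If $(R,D)$ is not conical, there are $\bar P\in\cL$, $y\in\R^d$ and orthonormal $\nu,\mu\in\R^n$ such that
\[
f(y)=1,\qquad\Gamma(y)\nu=\nu,\qquad\xi:=K_{\mu\nu}y\ne0 .
\]
In this case $y'\xi=\mu'\nu=0$, so $d\ge2$ and $n\ge2$.
\end{lemma}
\pf Suppose that $\cL\ne\emptyset$ and that no such vectors exist. We show that the pair is conical. Fix $\bar P\in\cL$. Call a unit vector $\nu$ \emph{leading} for $y$ if $\Gamma(y)\nu=f(y)\nu$. For such $\nu$, scaling gives
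\begin{equation}\label{rankone}
K_{\mu\nu}y=(\mu'\nu)\,x\quad\text{for all }\mu\in\R^n,\qquad\text{where }x=K_{\nu\nu}y .
\end{equation}
This also holds if $f(y)=0$, since then $B_y=0$.

\emph{Step 1: $x$ depends only on $y$.} The matrix with columns $D_jR[\bar P]^{-1}D_\nu'y$ is linear in $\nu$, and equals $x\nu'$ when $\nu$ is leading. For linearly independent leading vectors $\nu_1,\nu_2$, we get $x_1\nu_1'+x_2\nu_2'=x_3(\nu_1+\nu_2)'$ for some $x_3$. So $x_1=x_2$. We write $x=x(y)$ and note that $f(y)=y'x(y)$.

\emph{Step 2: $x$ is linear.} If $\nu_1,\nu_2$ are leading for $y_1,y_2$, then \eqref{rankone} and $K_{\mu\nu}'=K_{\nu\mu}$ give
\[
(\nu_1'\nu_2)\,y_2'x(y_1)=(\nu_1'\nu_2)\,y_1'x(y_2).
\]
Cover the unit sphere of $\R^n$ by finitely many closed sets, within each of which all inner products are positive. Let $Y_k$ be the closed set of those $y$ that have a leading vector in the $k$th set. Discard the $Y_k$ with empty interior. The union of the others is closed and dense, so they still cover $\R^d$.

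On $Y_k$ we have $y_2'x(y_1)=y_1'x(y_2)$. Since $Y_k$ contains a basis, $x(y)=S_ky$ on $Y_k$ for some $S_k\in\Sd$. The polynomial $\det(\Gamma(y)-(y'S_ky)I)$ vanishes on $Y_k$, hence everywhere. Therefore
\[
f(y)\ge y'S_ky\quad\text{for all }y,\qquad\text{with equality on }Y_k .
\]
Suppose $S_k\ne S_l$. The form $y'(S_k-S_l)y$ is nonnegative on $Y_k$, is nonpositive on $Y_l$, and vanishes on no open set. So it is indefinite, and $\ker(S_k-S_l)$ has codimension at least two. By Step 1, $Y_k\cap Y_l$ lies in this kernel.

The complement of all these kernels is connected and meets every $Y_k$. Grouping the $Y_k$ by the value of $S_k$ partitions it into finitely many relatively closed sets. So there is only one group, and $x(y)=Sy$ for a single matrix $S$. As $f(y)=y'Sy$, we have $S\ge0$ and $\ker S=\cV^\perp$.

\emph{Step 3: the vertex.} Put $P_*=\bar P-S^+$, where $S^+$ is the pseudo-inverse. For $x=Sy$ and $\nu$ leading for $y$, the vector $u=R[\bar P]^{-1}D_\nu'y$ satisfies $D_ju=\nu_jx$ and $u'R[\bar P]u=x'S^+x$. Hence
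\[
u'R[P]u=x'(P-P_*)x\qquad\text{for every }P\in\Sd .
\]
So $P\in\cL$ implies that $P-P_*$ is positive definite on $\cV$. On the other hand, \eqref{line} gives
\begin{equation}\label{step}
\bar P-yy'\in\cL\quad\Longleftrightarrow\quad y'Sy<1\quad\Longleftrightarrow\quad\bar P-yy'-P_*\text{ is positive definite on }\cV .
\end{equation}
Taking $y$ proportional to $S^+x$, we find that $x'P_*x=\inf_{P\in\cL}x'Px$ for $x\in\cV$. Thus the form $P_*$ on $\cV$ does not depend on $\bar P$. The outer equivalence in \eqref{step} therefore holds for every $\bar P\in\cL$ with the same $P_*$.

Finally, let $P-P_*$ be positive definite on $\cV$. Adding a nonnegative matrix preserves $\cL$, so there is $\bar P\in\cL$ with $\bar P\ge P$. Write $\bar P-P=\sum_{k=1}^dy_ky_k'$ and subtract these terms from $\bar P$ one at a time. Each intermediate matrix dominates $P$, so \eqref{step} keeps it in $\cL$. Hence $P\in\cL$. \eof

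\end{document}
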